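# ITERATIVE THRESHOLDING UNDER THE OPTIMAL CUMULATIVE COHERENCE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A thresholded Landweber iteration is one of the simplest ways to decompose a signal over a redundant dictionary. Herrity, Gilbert, and Tropp showed that this algorithm, GENERAL IT, recovers $m$-term signals with unit coefficients when the cumulative coherence satisfies $\mu_1(m-1)+\mu_1(m)<1$. We prove that, with soft thresholds that decrease geometrically, it recovers every $m$-term signal under the weaker condition $\mu_1(2m-1)<1$. The convergence is linear and stable under noise, and at most $m-1$ incorrect atoms are used in the whole run. The condition is the best possible for any algorithm: every cumulative coherence function that violates it belongs to a dictionary in which $m$-term representations are not unique. We also weaken the known condition for hard thresholding.

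## 1. INTRODUCTION

Two questions arise whenever a signal is a combination of $m$ atoms from a redundant dictionary. Is the representation unique, and can a simple algorithm find it? The cumulative coherence function $\mu_1$ gives a computable answer to each. Donoho and Elad [3] showed that the representation is unique if

$$\mu_1(2m-1)<1. \tag{1}$$

Tropp [2] showed that Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP) find it if

$$\mu_1(m-1)+\mu_1(m)<1. \tag{2}$$

Herrity, Gilbert, and Tropp [1, Theorem 3.1] obtained (2) for GENERAL IT with a hard threshold, provided that all nonzero coefficients equal one. Since $\mu_1$ is subadditive, (2) implies (1). The conditions agree when $\mu_1(k)=k\mu$, where $\mu$ is the coherence. In other dictionaries, (2) can fail at $m=2$ while (1) holds for $m$ of the order of the square root of the dimension.

Later work on thresholding allows arbitrary coefficients. For iterations that keep $m$ entries, Maleki [4] proved coherence bounds, which Wang et al. [5] improved to $(2m-1)\mu<1$ (soft) and $(3m-1)\mu<1$ (hard). Foucart and Rauhut [7, Chapter 5] give $\mu_1(2m)<1/2$ for iterative hard thresholding and $\mu_1(m-1)+2\mu_1(m)<1$ for hard thresholding pursuit. Restricted isometry bounds, such as $\delta_{3m}<(\sqrt5-1)/2$ in [8], yield further conditions through $\delta_k\le\mu_1(k-1)$. The closest work to ours is that of Jiao, Jin, and Lu [6]. They study the same iteration as we do, with geometrically decreasing thresholds, and prove recovery when $2m\mu<1$.

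We show that GENERAL IT (soft) succeeds under the uniqueness condition (1) itself. We also show that every condition on $\mu_1$ that guarantees recovery, by any method, must imply (1). Together, these results determine exactly which cumulative coherence functions guarantee recovery.

The arguments in [1, 6] show that no incorrect atom is ever selected, and this is false under (1). We instead construct a vector that dominates the error entrywise and has room for $m-1$ incorrect atoms. The construction uses Chandrasekaran's method for linear complementarity problems [11]. The idea of bounding the number of incorrect atoms along a decreasing sequence of thresholds appears, under restricted eigenvalue hypotheses, in Xiao and Zhang [9] and Ndaoud [10].

Section 2 sets up the algorithm. Section 3 proves the recovery theorem, its optimality, and two results for hard thresholding. Section 4 works out two examples.

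## 2. PRELIMINARIES

A dictionary is a finite spanning family $\{\phi_\omega:\omega\in\Omega\}$ of unit vectors in $\mathbb C^d$. We identify it with the matrix $\Phi$ that has these columns. Moduli, positive parts, and inequalities of vectors and matrices are taken entrywise, and $\mathbf 1_\Lambda$ is the indicator vector of $\Lambda\subseteq\Omega$. The matrix

$$W=|I-\Phi^*\Phi|$$

is symmetric and nonnegative, with zero diagonal. The *cumulative coherence* $\mu_1(k)$ is the largest sum of at most $k$ entries from one row of $W$. In particular, $\mu_1(0)=0$ and $\mu_1(1)=\mu$.

Given $\gamma\in(0,1)$, put $V=W/\gamma$, and let $V_\Gamma$ be the principal submatrix indexed by $\Gamma$. If $|\Gamma|\le n$, its row and column sums are at most $\mu_1(n-1)/\gamma$. If also $\mu_1(n-1)<\gamma$, it follows that

$$(I-V_\Gamma)^{-1}=\sum_{j\ge0}V_\Gamma^{\,j}\ge0,\quad\text{with row and column sums at most }\ \frac{\gamma}{\gamma-\mu_1(n-1)}. \tag{3}$$

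### 2.1. Sparse approximation problems

We consider signals

$$s=\Phi\alpha+\nu,\qquad \Lambda=\operatorname{supp}\alpha,\qquad |\Lambda|=m\ge1,$$

where the nonzero entries of $\alpha$ are arbitrary complex numbers. The case $\nu=0$ is the EXACT-SPARSE problem. In general, $\nu$ may be noise or the error of an $m$-term approximation. We measure it by

$$\varepsilon=\|\Phi^*\nu\|_\infty\le\|\nu\|_2 .$$

### 2.2. Iterative thresholding (IT) algorithms

For $\theta>0$ and $x\in\mathbb C$, let $H_\theta(x)=x$ if $|x|\ge\theta$, and $H_\theta(x)=0$ otherwise. Let $S_\theta(x)=(|x|-\theta)_+\,x/|x|$, with $S_\theta(0)=0$. Our $\theta$ is the $\theta/2$ of [1]. The map $S_\theta$ is 1-Lipschitz. Writing $T_\theta$ for either operator, we have

$$|T_\theta(a+x)-a|\le|x|+\theta,\qquad |S_\theta(x)|=(|x|-\theta)_+ . \tag{4}$$

**Algorithm 1 (GENERAL IT)**

1. *Start from $c^0=0$.*
2. *For $t=1,2,\dots$, set $c^t=F_{\theta_t}(c^{t-1})$, where*
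$$F_\theta(c)=T_\theta\big(c+\Phi^*(s-\Phi c)\big).$$

This is the algorithm of [1], except that the threshold may vary. No single fixed threshold can serve for arbitrary coefficients, since it would erase every sufficiently small signal. We call $(\theta_t)_{t\ge0}$ a *$\gamma$-schedule* if

$$\theta_0>\|\Phi^*s\|_\infty\qquad\text{and}\qquad\theta_t\ge\gamma\theta_{t-1}\quad(t\ge1).$$

The basic example is $\theta_t=\gamma^t\theta_0$. The vector being thresholded can be written as

$$c+\Phi^*(s-\Phi c)=\alpha+u,\qquad |u|\le W|c-\alpha|+\varepsilon\mathbf 1, \tag{5}$$

where $u=(I-\Phi^*\Phi)(c-\alpha)+\Phi^*\nu$.

**Lemma 2.1.** *Let $\theta_*\ge0$, and let $z\ge0$ be a vector that is positive on $\Lambda$. Suppose that, for all $c$ and all positive $\theta\ge\theta_*$,*

$$|c-\alpha|\le(\theta/\gamma)\,z\quad\Longrightarrow\quad|F_\theta(c)-\alpha|\le\theta z. \tag{6}$$

*Then every $\gamma$-schedule bounded below by $\theta_*$ gives $|c^t-\alpha|\le\theta_tz$ for all $t\ge0$.*

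*Proof.* We have $|\alpha|\le\gamma^{-j}\theta_0z$ for some integer $j\ge0$. Note that $F_\theta(0)=0$ whenever $\theta\ge\theta_0$. So if $j\ge1$, applying (6) with $c=0$ and $\theta=\gamma^{-(j-1)}\theta_0$ lowers $j$ by one. Repeating this gives the claim for $t=0$. The rest follows by induction from (6), because $\theta_{t-1}\le\theta_t/\gamma$. ■

## 3. MAIN RESULTS

Our first theorem shows that soft thresholding reaches the uniqueness condition. It uses the unit step size and assumes nothing about $\|\Phi\|$, the number of atoms, or the sizes of the coefficients.

**Theorem 3.1.** *Suppose that $\rho=\mu_1(2m-1)<1$. Choose $\gamma\in(\rho,1)$ and put $K=\gamma/(\gamma-\rho)$. For each $\Lambda$ with $|\Lambda|=m$, there is a set $\Gamma\supseteq\Lambda$ with $|\Gamma|\le2m-1$ and the following property. For every $s=\Phi\alpha+\nu$ with $\operatorname{supp}\alpha=\Lambda$, and every $\gamma$-schedule bounded below by $2K\varepsilon$, the iterates of* GENERAL IT *(soft) satisfy*

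$$\operatorname{supp}c^t\subseteq\Gamma,\qquad\|c^t-\alpha\|_\infty\le\big(K+\tfrac12\big)\theta_t,\qquad\|c^t-\alpha\|_1\le m\big(K+\tfrac12\big)\theta_t .$$

*In particular, if $\nu=0$ and $\theta_t=\gamma^t\theta_0$, then $c^t$ converges to $\alpha$ at the linear rate $\gamma$.*

*Proof.* Let $\kappa=1/(2K)\in(0,\frac12]$, and define

$$b_\omega=\begin{cases}\kappa+1,&\omega\in\Lambda,\\ \kappa-1,&\omega\notin\Lambda.\end{cases}$$

We will construct a vector $z$ with at most $2m-1$ nonzero entries such that

$$z=(Vz+b)_+ . \tag{7}$$

Consider the sets $\Gamma\supseteq\Lambda$ with $|\Gamma|\le2m$. By (3), each determines a unique vector $z^\Gamma$ that vanishes off $\Gamma$ and satisfies

$$z^\Gamma_\omega=(Vz^\Gamma)_\omega+b_\omega\qquad(\omega\in\Gamma). \tag{8}$$

Call $\Gamma$ *admissible* if $z^\Gamma\ge0$. The set $\Lambda$ is admissible by (3).

No admissible set has exactly $2m$ elements. Indeed, half of such a set would lie in $\Lambda$, so the terms $\pm1$ would cancel when (8) is summed over $\Gamma$. The column sums of $V_\Gamma$ are at most $\rho/\gamma$, so we would obtain

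$$\|z^\Gamma\|_1\le\frac\rho\gamma\|z^\Gamma\|_1+2m\kappa,\qquad\text{that is,}\qquad\|z^\Gamma\|_1\le2m\kappa K=m.$$

But (8) and $z^\Gamma\ge0$ force $z^\Gamma\ge1+\kappa$ on $\Lambda$, which is a contradiction.

Now take an admissible set $\Gamma$ of largest size, and write $z=z^\Gamma$. Then $|\Gamma|\le2m-1$. Suppose that $\beta=(Vz+b)_j>0$ for some $j\notin\Gamma$, and put $\Gamma'=\Gamma\cup\{j\}$. This set has at most $2m$ elements, and on it we have

$$(I-V_{\Gamma'})(z^{\Gamma'}-z)=\beta\,\mathbf 1_{\{j\}}.$$

By (3), $z^{\Gamma'}\ge z\ge0$, which contradicts the maximality of $\Gamma$. Hence $Vz+b\le0$ off $\Gamma$, and (7) holds.

Since $b\le(1+\kappa)\mathbf 1_\Lambda$, we have $z\le(1+\kappa)(I-V_\Gamma)^{-1}\mathbf 1_\Lambda$ on $\Gamma$. Using (3) and $(1+\kappa)K=K+\frac12$, we find

$$\|z\|_\infty\le K+\tfrac12,\qquad\|z\|_1\le m\big(K+\tfrac12\big). \tag{9}$$

It remains to verify (6) with $\theta_*=2K\varepsilon$. Let $\theta\ge\theta_*$ and $|c-\alpha|\le(\theta/\gamma)z$. Then $\varepsilon\le\kappa\theta$, so (5) gives $|u|\le\theta(Vz+\kappa\mathbf 1)$. Apply the first relation in (4) on $\Lambda$ and the second off $\Lambda$. The result is

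$$|F_\theta(c)-\alpha|\le\theta\,(Vz+b)_+=\theta z .$$

Lemma 2.1 yields $|c^t-\alpha|\le\theta_tz$. Since $z$ vanishes off $\Gamma$ and satisfies (9), the theorem follows. ■

With noise, one can take $\theta_t=\max\{\gamma^t\theta_0,\theta\}$ for a positive $\theta\ge2K\varepsilon$. For $c,c'$ supported on $\Gamma$, we have $\|F_\theta(c)-F_\theta(c')\|_\infty\le\rho\|c-c'\|_\infty$. The iterates therefore converge to a fixed point of $F_\theta$, which is a minimizer of $\frac12\|s-\Phi c\|_2^2+\theta\|c\|_1$. This minimizer has at most $m-1$ incorrect atoms, and the normalization $\|\Phi\|<1$ of [12] is not needed to reach it.

The vector $z$ also certifies BP. If $\Phi h=0$ and $h\ne0$, then $|h|\le V|h|$, so $b^T|h|\le z^T(I-V)|h|\le0$. This gives the null space property $\|h_\Lambda\|_1<\|h_{\Omega\setminus\Lambda}\|_1$. We claim no priority for this consequence, which is close to the Gram matrix estimates of [3, 13].

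The next theorem shows that neither the hypothesis nor the limiting rate $\rho$ can be improved, even if the entire function $\mu_1$ is known. Unit coefficients suffice to show this.

**Theorem 3.2.** *Let $\Phi$ be any dictionary, and let $\rho=\mu_1(2m-1)$. There are a dictionary $\Phi'$ with the same cumulative coherence function as $\Phi$, and disjoint index sets $\Lambda,\Lambda'$ of size $m$, such that the following hold.*

*(a) If $\rho\ge1$, then $\Phi'\mathbf 1_\Lambda=\Phi'\mathbf 1_{\Lambda'}$. Hence no algorithm recovers both representations.*

*(b) If $\rho<1$, run* GENERAL IT *(soft) on $\Phi'\mathbf 1_\Lambda$ and on $\Phi'\mathbf 1_{\Lambda'}$ with any common sequence of thresholds. The respective iterates satisfy*

$$\|c^t-\mathbf 1_\Lambda\|_\infty+\|\tilde c^{\,t}-\mathbf 1_{\Lambda'}\|_\infty\ge\rho^t\qquad(t\ge1).$$

*Proof.* Choose entries $a_1,\dots,a_{2m-1}$ of one row of $W$ with sum $\rho$, padding with zeros if necessary. The edges of the complete graph on $2m$ vertices can be partitioned into $2m-1$ perfect matchings. Give each edge of the $j$th matching the weight $a_j/\max\{1,\rho\}$. The weighted adjacency matrix $P$ is symmetric and nonnegative, and all its row sums equal $r=\min\{1,\rho\}$.

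Split the vertices into halves $\Lambda$ and $\Lambda'$, and set

$$h=\mathbf 1_\Lambda-\mathbf 1_{\Lambda'},\qquad D=\operatorname{diag}(h),\qquad G=I-DPD.$$

Since $\|P\|\le r\le1$, the matrix $G$ is positive semidefinite. Its diagonal entries equal one, so $G=\Psi^*\Psi$ for a family $\Psi$ of $2m$ unit vectors. We regard $\Psi$ as a dictionary for its span. By construction, its cumulative coherence is nowhere larger than that of $\Phi$. The orthogonal direct sum $\Phi'=\Phi\oplus\Psi$ therefore has the same cumulative coherence function as $\Phi$. Moreover, $Gh=(1-r)h$.

If $\rho\ge1$, then $\Psi h=0$, which proves (a).

If $\rho<1$, both runs stay in the $\Psi$ block. Put $\Delta_t=\|c^t-\tilde c^{\,t}\|_\infty$. Since $S_\theta$ is 1-Lipschitz,

$$\Delta_t\le\|DPD(c^{t-1}-\tilde c^{\,t-1})+Gh\|_\infty\le\rho\Delta_{t-1}+1-\rho .$$

From $\Delta_0=0$ we get $\Delta_t\le1-\rho^t$. As $\|h\|_\infty=1$, the triangle inequality proves (b). ■

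We turn to hard thresholding. Section 4 shows that Theorem 3.1 is false for it. Nevertheless, the same schedules succeed under (2), and under a family of further conditions that allow incorrect atoms. Case (i) below is a routine extension of [1, 6]. Case (ii) goes beyond (2).

**Theorem 3.3.** *Let $s=\Phi\alpha$, let $\gamma<1$, and let $k\ge0$ be an integer. Assume one of the following:*

*(i) $k=0$ and $\mu_1(m-1)+\mu_1(m)<\gamma$;*

*(ii) $\mu_1(m+k-1)+\dfrac{m}{k+1}\,\mu_1(k+1)<\gamma$.*

*Put $L=\gamma/(\gamma-\mu_1(m+k-1))$. With any $\gamma$-schedule,* GENERAL IT *(hard) uses at most $k$ atoms outside $\Lambda$, and $\|c^t-\alpha\|_\infty\le L\theta_t$.*

*Proof.* For $\Gamma\supseteq\Lambda$ with $|\Gamma|\le m+k$, now let $z^\Gamma$ be $(I-V_\Gamma)^{-1}\mathbf 1_\Lambda$, extended by zero. By (3), this vector is at least $\mathbf 1_\Lambda$, increases with $\Gamma$, and satisfies $\|z^\Gamma\|_\infty\le L$ and $\|z^\Gamma\|_1\le mL$. Define

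$$J(\Gamma)=\{j\notin\Lambda:(Vz^\Gamma)_j\ge1\}.$$

In case (i), every entry of $Vz^\Gamma$ is at most $\mu_1(m)L/\gamma<1$. In case (ii), any $k+1$ entries of $Vz^\Gamma$ have sum at most $\mu_1(k+1)mL/\gamma<k+1$. In both cases, $|J(\Gamma)|\le k$.

Start with $\Gamma_0=\Lambda$ and put $\Gamma_{i+1}=\Lambda\cup J(\Gamma_i)$. These sets have at most $m+k$ elements. They increase, because $J$ is monotone. They therefore stabilize at a set $\Gamma$ for which $z=z^\Gamma$ satisfies $Vz<1$ off $\Gamma$.

Suppose that $|c-\alpha|\le(\theta/\gamma)z$. Then $|u|\le\theta Vz$ by (5). On $\Lambda$, the new error is at most $\theta(Vz+\mathbf 1)=\theta z$. On $\Gamma\setminus\Lambda$, it is at most $|u|\le\theta Vz=\theta z$. Off $\Gamma$ it is zero, since $|u|<\theta$ there. Thus (6) holds with $\theta_*=0$, and Lemma 2.1 applies. ■

The experiments in [1] search over thresholds separately for each signal. If such a choice is allowed at every step, hard thresholding comes within one index of (1). A slightly shorter step then attains (1).

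**Theorem 3.4.** *Let $s=\Phi\alpha$ and $0<\tau\le1$. There are thresholds $\theta_t>0$, depending on $\alpha$, for which the iteration*

$$c^0=0,\qquad c^t=H_{\theta_t}\big(c^{t-1}+\tau\Phi^*(s-\Phi c^{t-1})\big)$$

*satisfies $\|c^t-\alpha\|_1\le q^t\|\alpha\|_1$, where*

$$q=\max\{1-\tau+\tau\mu_1(2m-1),\ \tau\mu_1(2m)\}.$$

*For $\tau=1$, which is* GENERAL IT *(hard), $q=\mu_1(2m)$. For $\tau=1-\frac1{2m}$, we have $q<1$ whenever (1) holds.*

*Proof.* The vector being thresholded is $\alpha+u$, where $u=M(c^{t-1}-\alpha)$ and $M=I-\tau\Phi^*\Phi$. Let $B$ index the $m$ largest values of $|u_j|$ outside $\Lambda$, and let $\lambda$ be the smallest of these values. If there are fewer than $m$ indices outside $\Lambda$, take them all and put $\lambda=0$. We claim that some $\theta>0$ satisfies

$$\|H_\theta(\alpha+u)-\alpha\|_1\le\sum_{\omega\in\Lambda\cup B}|u_\omega|. \tag{10}$$

If $\lambda=0$, then $u$ is supported on $\Lambda\cup B$, and any sufficiently small $\theta$ works. Otherwise, draw a random threshold $\Theta$ with $\mathbb P(\Theta>x)=\min\{1,\lambda/x\}$ for $x>0$. For every $v\in\mathbb C$,

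$$\mathbb E|H_\Theta(v)-v|\le\lambda,\qquad\mathbb E|H_\Theta(v)|=(|v|-\lambda)_+ .$$

Consequently,

$$\mathbb E\|H_\Theta(\alpha+u)-\alpha\|_1\le\sum_{\omega\in\Lambda}(|u_\omega|+\lambda)+\sum_{\omega\in B}(|u_\omega|-\lambda).$$

The terms in $\lambda$ cancel, so some value of $\Theta$ satisfies (10). Take it as $\theta_t$.

In each column of $|M|$, a sum of at most $2m$ entries is bounded by $q$. The two terms defining $q$ correspond to including or omitting the diagonal entry. Hence the right side of (10) is at most $q\|c^{t-1}-\alpha\|_1$, which proves the error bound.

Finally, discarding the smallest of $2m$ entries shows that $(1-\frac1{2m})\mu_1(2m)\le\mu_1(2m-1)$. This gives the last assertion. ■

Theorem 3.4 is an existence statement. Unlike Theorems 3.1 and 3.3, it does not supply a practical rule for the thresholds.

## 4. EXAMPLES

Our first example shows that the gain over (2) can be arbitrarily large. Let $d\ge4$ be even, and let $e_1,\dots,e_d$ be the standard basis. Take the $d$ normalized Fourier atoms together with

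$$e_{2j-1}\quad\text{and}\quad\tfrac45e_{2j-1}+\tfrac35e_{2j}\qquad(1\le j\le d/2).$$

Each row of $W$ has at most one entry equal to $4/5$, and its other entries are at most $a=7/(5\sqrt d)$. Therefore

$$\tfrac45\le\mu_1(k)\le\tfrac45+(k-1)a\qquad(k\ge1).$$

Condition (2) fails for every $m\ge2$. So do the explicit conditions quoted from [5–8], as $\delta_2=\mu=4/5$. In contrast, Theorem 3.1 applies whenever $m<1+\sqrt d/14$. For hard thresholding, take $k=8m-1$ in Theorem 3.3(ii). The left side of that condition is less than $0.9+10ma$, so a geometric schedule succeeds whenever $m\le\sqrt d/140$.

Our second example separates soft thresholding from hard thresholding and OMP. In $\mathbb C^{94}$, let

$$\phi_{1},\phi_2=0.45\,e_1+0.3\,e_2\pm\sqrt{0.7075}\,e_3,\qquad\phi_3=e_1,\qquad\phi_j=\tfrac13\big(e_2+\sqrt8\,e_j\big)\quad(4\le j\le94),$$

and take $s=\phi_1+\phi_2$. Here $\mu_1(3)=0.45+0.415+0.1=0.965$. By Theorem 3.1, GENERAL IT (soft) recovers $s$ with any geometric schedule of ratio $\gamma\in(0.965,1)$.

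By symmetry, the iterates have the form $c_1=c_2=x$, $c_3=y$, and $c_j=w$ for $j\ge4$. Before thresholding, one step sends $(x,y,w)$ to

$$\begin{aligned}x'&=0.585+0.415x-0.45y-9.1w,\\ y'&=0.9-0.9x,\\ w'&=0.2-0.2x-10w.\end{aligned}$$

The incorrect atom $\phi_3$ has the largest correlation with $s$. OMP selects it first and so does not recover $s$ in two steps. Soft thresholding must also use it, so the bound of $m-1$ incorrect atoms is attained.

Now use hard thresholds $\theta_t=\gamma^t\theta_0$, with $\theta_0>0.9$ and $0.9\le\gamma<1$. The first threshold that is at most $0.9$ exceeds $0.81$, and it produces the state $(0,0.9,0)$. This state is mapped to $(0.18,0.9,0.2)$, so it persists while $\theta_t>0.2$. The next threshold lies in $(0.18,0.2]$ and produces $(0,0.9,0.2)$. This state satisfies

$$|w|\ge0.2,\qquad|x|\le5|w|,\qquad|y|\le5|w|.$$

These inequalities imply $|w'|\ge8|w|$, $|x'|\le17|w|$, and $|y'|\le9|w|$. Thus $w'$ survives thresholding, and the inequalities hold again at the next step. The hard iterates therefore diverge, however slowly the geometric schedule decreases.

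## 5. CONCLUSION

A cumulative coherence function guarantees recovery of all $m$-term signals if and only if $\mu_1(2m-1)<1$. Whenever it does, GENERAL IT (soft) performs the recovery with an explicit schedule, at any rate above the limiting rate $\mu_1(2m-1)$. The proof allows incorrect atoms to enter and shows that there can never be as many of them as correct ones.

Our results for hard thresholding are less complete. We have not determined the exact condition under which geometric schedules succeed. We also do not know whether, with the unit step size and freely chosen thresholds, $\mu_1(2m)<1$ can be weakened to (1).
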